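# No Way Through: The Cost of a Complete Black Box Filter Audit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In grammar oriented filter auditing, introduced by Argyros, Stais, Kiayias and Keromytis, one queries an unknown finite-state filter to decide whether it blocks every string of a context free attack grammar. The problem is exponential in general, and their algorithm gives up completeness. We ask for which grammars a complete audit is affordable, and whether an auditor ever provably beats a fuzzer, which sends only attack strings. For arbitrary filters with $n$ states we classify all grammars: the cost is either $\Theta(n^d)$, for an integer $d$ computable from the grammar, or $2^{\Theta(n)}$.**

**For filters that search their input for a malicious substring, this dichotomy fails and polynomial cost is undecidable. Nevertheless, one algorithm runs in polynomial time on every grammar on which any auditor does. On each safe filter it is within a factor $O(\ell)$ of the best auditor tailored to that filter, where $\ell$ bounds the attack length. Finally, we give a grammar with five rules whose audit costs $\Theta(n^2)$ queries, while every fuzzer needs $2^{\Omega(n)}$.**

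## I. Introduction

An audit of a web application firewall ends in one of two ways. The auditor either exhibits an attack string that gets through, or reports that there is none. The first outcome is easy to verify. The second is the one the owner of the firewall hopes for, and it is much harder to justify from the outside.

Argyros et al. [1] formalized this task as Grammar Oriented Filter Auditing (GOFA). The auditor holds a context free grammar $G$ of attack strings and may submit strings to an unknown automaton. They note that the grammar of all strings already forces exponentially many queries. They therefore design a learning algorithm that is efficient but may miss a bypass, and argue informally that it is preferable to fuzzing.

However, the auditor chooses the grammar, and a lower bound for one grammar says little about another. In this paper we study the cost of a complete audit *as a function of the attack grammar*. We also make the comparison with fuzzing precise. A fuzzer may select attack strings in any way it likes, but may send nothing else. Since only the verdicts on attack strings matter, it is not obvious that other queries can help in the worst case.

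The answers depend on the kind of filter. GOFA is defined for arbitrary automata, whereas the typical filter of [1] has the form `.*R.*` and blocks any input that contains a match. We call these *substring filters*. We treat both classes, and Table I summarizes the results.

| | Arbitrary filters | Substring filters |
|---|---|---|
| Cost for a fixed grammar | $\Theta(n^d)$ or $2^{\Theta(n)}$ | intermediate rates occur |
| Is the cost polynomial? | decidable | undecidable |
| Auditor vs. fuzzer, on a suitable fixed grammar | $2^{\Theta(n)}$ vs. $n^{\Theta(n)}$ | $\Theta(n^2)$ vs. $2^{\Theta(n)}$ |

TABLE I. Complete audits of filters with $n$ states.

### A. Limitations

We measure a filter by its number of DFA states, which can be much larger than its regular expression. Constants may depend on the grammar when the grammar is fixed. Our bounds count queries unless time is mentioned. Many practical grammars have exponential cost, and for these our results justify incomplete methods such as that of [1]. One separation, Theorem 5(b), uses exponentially long strings. We do not treat sanitizers and we report no experiments.

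### B. Contributions

**Classification:** We determine the cost of auditing arbitrary filters against every context free grammar, with the exact exponent in the polynomial case (Theorem 1).

**A complete auditing algorithm:** For substring filters we give an algorithm that is instance optimal up to a factor linear in the attack length (Theorem 2), and we show that this factor is necessary. The algorithm is efficient whenever any auditor is, although polynomial cost is undecidable (Theorem 3).

**Separations from fuzzing:** We prove exponential gaps between auditors and fuzzers for both classes of filters (Theorems 4 and 5).

All proofs are given in the appendix.

## II. Preliminaries

### A. Background in Automata Theory

Alphabets are finite, and DFAs are complete unless stated otherwise. Substrings are contiguous. We write $\mathrm{Sub}(w)$ for the set of substrings of $w$, including $\varepsilon$, and $w^R$ for its reversal. The string $w[i..j]$ consists of positions $i$ to $j$ and is empty if $i>j$. The language $\mathcal L(G)$ of a context free grammar $G$ is assumed nonempty.

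A language is *bounded* if it is contained in $w_1^*\cdots w_m^*$ for some strings $w_i$. A *pattern with $k$ loops* is a map
$$\pi(x)=u_0v_1^{x_1}u_1\cdots v_k^{x_k}u_k,\qquad x\in\mathbb N^k,$$
where the strings $v_j$ are nonempty. We use four published results.

**Fact 1** ([3], [4]). It is decidable whether $\mathcal L(G)$ is bounded, and if so the strings $w_i$ can be computed. For every pattern $\pi$, the set $\{x:\pi(x)\in\mathcal L(G)\}$ is effectively a finite union of sets $b+C\,\mathbb N^r$. Here $b\in\mathbb N^k$, and $C$ is a nonnegative integer matrix with linearly independent columns.

**Fact 2** ([5], [6]). An unbounded context free language has $2^{\Omega(m)}$ strings of length at most $m$.

**Fact 3** ([7]). Two DFAs with at most $n$ states that agree on all strings of length less than $2n$ are equivalent.

**Fact 4** ([8], [9]). The set $\mathrm{Sub}(w)$ has a DFA with $O(|w|+1)$ states. For a finite set $B$ of total length $m$, a DFA for $\Sigma^*B\Sigma^*$ with $O(m+1)$ states can be built in polynomial time.

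### B. Auditing Model

A *filter* is a DFA. It *blocks* the strings it accepts, and the remaining strings form its *pass set*. It is a *substring filter* if it blocks a language of the form $\Sigma^*R\Sigma^*$. Equivalently, its pass set is closed under taking substrings.

The members of $\mathcal L(G)$ are the *attack strings*. A *bypass* is an attack string that passes. A filter is *safe* if it has no bypass, and *$\ell$-safe* if it has no bypass of length at most $\ell$.

**Definition 1.** An *auditor* is given $G$, a number $n$ and membership queries to a filter with at most $n$ states, and decides whether the filter is safe. A *fuzzer* is an auditor whose queries all lie in $\mathcal L(G)$. The least worst-case number of queries is denoted by $Q_G(n)$ for auditors and by $Z_G(n)$ for fuzzers. We write $Q^{\rm sub}_G(n)$ and $Z^{\rm sub}_G(n)$ when the target is promised to be a substring filter.

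Our upper bounds are deterministic. Our lower bounds also hold for the expected number of queries of adaptive randomized algorithms with error probability $1/3$.

### C. Hiding a Bypass

The lower bounds rely on two simple tools. The first is the block sensitivity argument [10].

**Lemma 1.** *Suppose an auditor is correct on a safe filter $F_0$ and on unsafe filters $F_1,\dots,F_r$. If each query it is allowed to make distinguishes $F_0$ from at most one $F_i$, then it makes at least $r/3$ queries on $F_0$ in expectation.*

**Lemma 2.** *Let $P$ be the pass set of a filter with $n$ states, and let $W$ be a finite set of strings with $k$ distinct prefixes. Then $P\cup W$ is the pass set of a filter with at most $n+k$ states.*

## III. Auditing Arbitrary Filters

A filter with $n$ states can pass a single string of length at most $n-2$ and block everything else. One might therefore expect the cost of an audit to be the number of attack strings of length $O(n)$. This is wrong already for $\{a^ib^i:i\ge0\}$. A filter can count the two blocks modulo different primes, and so hide a bypass in $\Omega(n^2)$ ways. The right parameter counts loops, whether or not the grammar ties them together.

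**Definition 2.** The *loop dimension* of a language $L$ is the least $d$ such that $L$ is covered by the images of finitely many patterns, each with at most $d$ loops.

Such a cover exists exactly when $L$ is bounded. Dimension $0$ means that $L$ is finite, in which case both costs are $\Theta(1)$.

**Theorem 1.** *Let $G$ generate an infinite language.*

*(a) If $\mathcal L(G)$ is bounded and has loop dimension $d$, then*
$$Q_G(n)=\Theta(n^d),\qquad Z_G(n)=O(n^d\log^{d-1}n).$$

*(b) Otherwise $Q_G(n)=2^{\Theta(n)}$.*

*One can compute from $G$ which case holds, and the value of $d$.*

The auditors and the fuzzer in this theorem are nonadaptive. Thus, whenever arbitrary filters can be audited against a fixed grammar at polynomial cost, adaptivity gains only a constant factor. Leaving the grammar gains at most a polylogarithmic factor.

## IV. Auditing Substring Filters

A substring filter reveals more with each answer, since one blocked string accounts for every attack that contains it. We first turn this into an algorithm, and then examine the grammars on which it is efficient.

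### A. Main Algorithm

Call a string a *core* if it is blocked and all its proper substrings pass. Cores are the minimal forbidden words [11] of the pass set. Every blocked string contains one.

**Technical Description.** Algorithm 1 maintains a finite set $B$ of cores and uses $\Sigma^*B\Sigma^*$ as its hypothesis. As in [1], each round tests one attack string that the hypothesis lets through. The difference is that this hypothesis never blocks a string that the target passes, so a verdict of safety is always correct. When the tested string is blocked, a sliding window extracts *all* of its cores.

**Algorithm 1** Complete audit of a substring filter

```
Require: grammar G, length bound ℓ ≥ 1, membership oracle O

  if O(ε) = blocked then return Safe
  B ← ∅
  while some attack string of length ≤ ℓ has no substring in B do
      w ← a shortest such string
      if O(w) = pass then return Attack, w
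      i ← 1
      for j ← 1 to |w| do
          i' ← i
          while O(w[i..j]) = blocked do i ← i + 1
          if i > i' then B ← B ∪ { w[i−1..j] }
  return Safe
```

Because all cores are extracted, no two selected attack strings share a blocked substring. An adversary could therefore let any one of them through without affecting the evidence about the others. In this way the algorithm builds a lower bound against every other auditor as it runs.

**Theorem 2.** *Let $F$ be a substring filter with $n$ states. Algorithm 1 returns Safe if $F$ is $\ell$-safe, and a shortest bypass otherwise. Its running time is polynomial in $|G|$, $|\Sigma|$, $\ell$ and its number of queries.*

*(a) Suppose $F$ is $\ell$-safe. Take any auditor that decides $\ell$-safety for substring filters with at most $n+\ell^2+1$ states, and let $q$ be its expected number of queries on $F$. Then Algorithm 1 makes at most $(6\ell+3)q+2$ queries on $F$.*

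*(b) Whether or not $F$ is $\ell$-safe, Algorithm 1 makes at most*
$$(6\ell+3)\,Q_G^{\rm sub}(n\ell+\ell^2+2)+2$$
*queries.*

The competitor in (a) may be designed with full knowledge of $F$, while Algorithm 1 does not even use $n$. The overhead cannot be improved in general.

**Proposition 1.** *For every $k\ge12$ there are $k$ attack strings of length $\ell=2k$, over $2k$ letters, and safe three-state substring filters $F_1,\dots,F_k$ with the following properties. For each $i$, some auditor that is correct on all substring filters makes one query on $F_i$. Every auditor that is correct on substring filters with at most $\ell^2+4$ states makes $\Omega(\ell)$ expected queries on some $F_i$.*

Part (b) of Theorem 2 makes the algorithm universal for the original problem, which has no length bound.

**Corollary 1.** *Fix $G$. Suppose some algorithm runs in time polynomial in $n$ on substring filters with at most $n$ states and, with probability at least $2/3$, outputs a bypass or correctly reports safety. Then Algorithm 1, with $\ell$ a suitable polynomial in $n$, does so deterministically in polynomial time.*

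### B. Which Grammars Are Easy

For regular attack languages the cost has a simple description. Call an attack string *minimal* if none of its proper substrings is an attack string.

**Proposition 2.** *Let $\mathcal L(G)$ be regular, and let $\mu(m)$ count the minimal attack strings of length at most $m$. There is a constant $c$ such that, for $n\ge c$,*
$$\mu(n-c)/3\le Q_G^{\rm sub}(n)\le Z_G^{\rm sub}(n)\le\mu(cn).$$

The minimal attack strings form a regular language, so $\mu(m)$ is $\Theta(m^k)$ or $2^{\Theta(m)}$ [12]. Hence the two costs are either both $\Theta(n^k)$ or both exponential. For context free grammars no such classification is possible.

**Theorem 3.** *It is undecidable, given $G$, whether $Q_G^{\rm sub}$ is bounded by a polynomial. Moreover, there is a grammar with $Q_G^{\rm sub}(n)=n^{\Theta(\log n)}$.*

## V. Comparison with Fuzzing

### A. Substring Filters

By Theorem 1 and Proposition 2, a fixed grammar that is polynomial for auditors and exponential for fuzzers must be neither bounded nor regular. Consider the grammar $G_{\rm br}$ with rules
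$$S\to 0\,T\,1\mid 1\,T\,0,\qquad T\to 0\,T\,0\mid 1\,T\,1\mid\#.$$
Reading $0$ and $1$ as two kinds of brackets, an attack is a nest whose outermost pair is mismatched. There are exponentially many attack strings, and all of them are minimal.

**Theorem 4.** *For $G=G_{\rm br}$,*
$$Q_G^{\rm sub}(n)=\Theta(n^2),\qquad Z_G^{\rm sub}(n)=2^{\Theta(n)}.$$
*The upper bound is attained in polynomial time with at most $8n^2$ queries of length at most $4n+1$.*

The auditor grows well-matched nests outwards from $\#$ and keeps those that pass. If more than $n$ nests of one depth passed, the filter would confuse two of them and would also pass a mismatched nest. So a small safe filter is forced to block almost all deep *benign* nests. These false positives yield a short proof of safety, which a fuzzer never gets to see.

### B. Arbitrary Filters

For arbitrary filters and a fixed grammar, Theorem 1 leaves room for a large gap only in the exponential case. We determine how large it can be, and show that an exponential gap appears once the grammar may depend on $n$.

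**Theorem 5.** *(a) Every fixed grammar has $Z_G(n)=n^{O(n)}$. For $\mathcal L(G)=\{a^ib^i:i\ge1\}^*$ we have $Z_G(n)=n^{\Theta(n)}$ and $Q_G(n)=2^{\Theta(n)}$.*

*(b) For every $n\ge2$ there is a grammar $G_n$ over $\{a,b\}$, of size $O(n^2\log n)$, with*
$$Q_{G_n}(n)=O(n^3\log n),\qquad Z_{G_n}(n)\ge 2^{n-1}/3.$$

The grammar in (b) pads its strings so that every filter with $n$ states acts on them as a permutation automaton. Such automata can hide a bypass among the strings of one length, but not among the strings of all lengths.

## VI. Related Work

The GOFA problem, its exponential worst case and the informal comparison with fuzzing are due to Argyros et al. [1]. Their subsequent tool SFADiff [13] finds attacks by differential learning and is also incomplete. Their approach descends from the black box checking of Peled, Vardi and Yannakakis [2], which is complete at exponential cost. The exponential bounds go back to Moore [7], Vasilevskii [14], Chow [15] and Angluin [16]. Theorem 1(b) is their combination lock argument together with Fact 2.

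Two works are particularly close. Xie, Li and Dang [17] study when the emptiness of an automaton with black box oracles can be settled by testing. Larrauri and Bloem [18] construct complete test suites when the tests are confined to a given regular language, a restriction analogous to our fuzzers. To our knowledge, earlier work gives neither tight bounds for each context free specification, nor an instance optimal audit, nor superpolynomial gaps between tests inside and outside the specification.

Kruger, Junges and Rot [19] and Vaandrager and Melse [20] obtain small or more widely complete test suites from other assumptions on the black box. When the automaton is known, inclusion of a context free language reduces to finitely many membership tests [21]. The length of a shortest bypass is the subject of the rational index [22].

Several ideas in our proofs are borrowed. The analysis of Algorithm 1 follows the packing argument for approximating hitting sets [23], with the packing turned into a query lower bound. Theorem 3 uses the encoding of invalid computations [24], applied to counter machines [25]. The padding in Theorem 5(b) adapts the nested idempotent powers that lead into the minimal ideal of a finite semigroup [26]. Random exploration of permutation automata was used by Rivest and Schapire [27].

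## VII. Conclusions and Future Work

The cost of certifying a filter is governed by the attack grammar. For arbitrary filters it is determined by the loop dimension. For substring filters it cannot be predicted in general, but one algorithm attains it up to polynomial overhead in $n$ and the attack length, and benign queries can reduce it exponentially.

We leave three questions open. Are the logarithms in Theorem 1(a) necessary? Does Theorem 5(b) hold with strings of polynomial length? Is there a comparable classification for sanitizers?

## References

[1] G. Argyros, I. Stais, A. Kiayias, and A. D. Keromytis, "Back in black: Towards formal, black box analysis of sanitizers and filters," in *IEEE Symposium on Security and Privacy*, 2016.

[2] D. Peled, M. Y. Vardi, and M. Yannakakis, "Black box checking," in *FORTE/PSTV*, 1999.

[3] S. Ginsburg and E. H. Spanier, "Bounded ALGOL-like languages," *Trans. AMS*, vol. 113, 1964.

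[4] R. Parikh, "On context-free languages," *J. ACM*, vol. 13, 1966.

[5] M. R. Bridson and R. H. Gilman, "Context-free languages of sub-exponential growth," *J. Comput. Syst. Sci.*, vol. 64, 2002.

[6] R. Incitti, "The growth function of context-free languages," *Theor. Comput. Sci.*, vol. 255, 2001.

[7] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, 1956.

[8] A. Blumer et al., "The smallest automaton recognizing the subwords of a text," *Theor. Comput. Sci.*, vol. 40, 1985.

[9] A. V. Aho and M. J. Corasick, "Efficient string matching: An aid to bibliographic search," *Commun. ACM*, vol. 18, 1975.

[10] N. Nisan, "CREW PRAMs and decision trees," *SIAM J. Comput.*, vol. 20, 1991.

[11] M. Crochemore, F. Mignosi, and A. Restivo, "Automata and forbidden words," *Inf. Process. Lett.*, vol. 67, 1998.

[12] A. Szilard, S. Yu, K. Zhang, and J. Shallit, "Characterizing regular languages with polynomial densities," in *MFCS*, 1992.

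[13] G. Argyros, I. Stais, S. Jana, A. D. Keromytis, and A. Kiayias, "SFADiff: Automated evasion attacks and fingerprinting using black-box differential automata learning," in *ACM CCS*, 2016.

[14] M. P. Vasilevskii, "Failure diagnosis of automata," *Cybernetics*, vol. 9, 1973.

[15] T. S. Chow, "Testing software design modeled by finite-state machines," *IEEE Trans. Softw. Eng.*, vol. 4, 1978.

[16] D. Angluin, "A note on the number of queries needed to identify regular languages," *Inf. Control*, vol. 51, 1981.

[17] G. Xie, C. Li, and Z. Dang, "Testability of oracle automata," in *CIAA*, 2004.

[18] A. Larrauri and R. Bloem, "Conformance testing of Mealy machines under input restrictions," arXiv:2206.07441, 2022.

[19] L. Kruger, S. Junges, and J. Rot, "Small test suites for active automata learning," arXiv:2401.12703, 2024.

[20] F. Vaandrager and I. Melse, "New fault domains for conformance testing of finite state machines," in *CONCUR*, 2025.

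[21] K. Doveri, P. Ganty, and C. Weil-Kennedy, "A uniform framework for language inclusion problems," arXiv:2404.09862, 2024.

[22] L. Boasson, B. Courcelle, and M. Nivat, "The rational index: A complexity measure for languages," *SIAM J. Comput.*, vol. 10, 1981.

[23] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, vol. 2, 1981.

[24] J. Hartmanis, "Context-free languages and Turing machine computations," in *Proc. Symp. Appl. Math.*, vol. 19, 1967.

[25] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[26] J. Almeida and M. V. Volkov, "Profinite identities for finite semigroups whose subgroups belong to a given pseudovariety," *J. Algebra Appl.*, vol. 2, 2003.

[27] R. L. Rivest and R. E. Schapire, "Diversity-based inference of finite automata," *J. ACM*, vol. 41, 1994.

## Appendix

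### A. Proofs for Section II

*Proof (of Lemma 1):* Run the auditor on $F_0$ and on $F_i$ with the same coins. The verdicts differ with probability at least $1/3$. They can differ only if the run on $F_0$ asks a query that distinguishes $F_0$ from $F_i$. These sets of queries are disjoint for different $i$, so summing over $i$ gives the bound. ■

*Proof (of Lemma 2):* Take the trie of the prefixes of $W$ together with the given filter, and start at the root. A node $u$ passes if $u\in P\cup W$. If $ua$ is not a node, the letter $a$ leads from $u$ to the state that the filter reaches on $ua$. ■

### B. Proof of Theorem 1

Write $L=\mathcal L(G)$. We begin with (b). For every $w\in L$ of length at most $n-2$, the set $\{w\}$ is the pass set of a filter with at most $n$ states. Lemma 1, with $F_0$ blocking everything, and Fact 2 give the lower bound. By Fact 3, querying all strings of length less than $2n$ determines the filter.

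Now let $L$ be bounded, of loop dimension $d$.

**Step 1: decomposition.** Compute a partial DFA $D$ without useless states for a language $w_1^*\cdots w_m^*\supseteq L$. No state has two outgoing transitions inside its strongly connected component. Otherwise it would lie on two closed walks with different first letters, and $D$ would accept exponentially many strings. So every nontrivial component is a simple cycle.

An accepting run is therefore described uniquely by a simple path and by the number of full turns made on entering each cycle that the path meets. Each accepting simple path gives an injective pattern, and these finitely many patterns cover $L$.

For such a pattern $\pi$, moduli $p_j\ge1$ and residues $\rho_j$, the language
$$P_\rho=\{\pi(x):x_j\equiv\rho_j \pmod{p_j}\text{ for all }j\}$$
has a DFA with at most $|D|\max_jp_j+1$ states. To build it, keep only the path and its cycles, and unroll the $j$th cycle into one that is $p_j$ times as long. Keep its exit transition, or its accepting mark if the path ends there, only in the copy reached after $\rho_j$ full turns. Then add a sink.

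By Fact 1, each set $\{x:\pi(x)\in L\}$ is a finite union of *pieces* $b+C\,\mathbb N^r$. Call an index $j$ *active* in a piece if row $j$ of $C$ is nonzero. Let $d^*$ be the largest number of active indices in any piece of any of these patterns. This number is computable. Inactive loops can be replaced by constant strings, so $d\le d^*$. Independence of the columns gives $r\le d^*$ in every piece.

**Step 2: $Q_G(n)=\Omega(n^{d^*})$.** Take a piece with $d^*$ active indices, and let $c$ be the sum of the columns of $C$. Then $c_j>0$ for active $j$, and $\pi(b+tc)\in L$ for all $t\in\mathbb N$.

Put $y=(n-1)/|D|$. For large $n$ we can assign to the active indices distinct primes $p_j\in[y/2,y]$ with $p_j>c_j$. Set $p_j=1$ for the other indices. By the Chinese remainder theorem, $b+tc$ takes every residue vector $\rho$. Hence the $\prod_jp_j=\Omega(n^{d^*})$ sets $P_\rho$ all contain an attack string. They are pairwise disjoint because $\pi$ is injective, and each is the pass set of a filter with at most $n$ states. Apply Lemma 1 with $F_0$ blocking everything.

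**Step 3: $Q_G(n)=O(n^d)$.** Take a cover as in Definition 2. For each of its patterns $\pi$, with $k\le d$ loops, query $\pi(x)$ for all $x\in\{0,\dots,2n-1\}^k$.

If all exponents but $x_j$ are fixed, the verdict of a filter as a function of $x_j$ is computed by a unary DFA with at most $n$ states. Applying Fact 3 to one coordinate after another, two filters that agree on the queries agree on all of $\pi(\mathbb N^k)$. So the answers determine safety.

Steps 2 and 3 imply $d^*\le d$. Therefore $d=d^*$ is computable and $Q_G(n)=\Theta(n^d)$.

**Step 4: the fuzzer.** For each piece, query $\pi(b+Ct)$ for all $t\in\mathbb N^r$ with
$$\prod_i(t_i+1)\le n^d.$$
These are attack strings, and since $r\le d$ there are $O(n^d\log^{d-1}n)$ of them.

Suppose $\pi(b+Ct^*)$ is a bypass, and let $q_j$ be the state of the filter just before its $j$th loop. Write $z\sim_jz'$ if $v_j^z$ and $v_j^{z'}$ lead from $q_j$ to the same state. Write $t\sim t'$ if $(b+Ct)_j\sim_j(b+Ct')_j$ for all active $j$. The relation $\sim$ has at most $n^d$ classes and is preserved by adding a vector of $\mathbb N^r$ to both sides. If $t\sim t^*$, induction on $j$ shows that the run on $\pi(b+Ct)$ also visits $q_1,q_2,\dots$ and ends in the same state. So this string is a bypass too.

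Let $t$ be the lexicographically least vector equivalent to $t^*$. The vectors $s$ with $0\le s\le t$ coordinatewise are pairwise inequivalent. Indeed, if $s\sim s'$ with $s'$ lexicographically smaller, then $t-s+s'$ is equivalent to $t$ and lexicographically smaller. Hence $\prod_i(t_i+1)\le n^d$, and the fuzzer finds a bypass. ■

### C. Proofs for Section IV

*Proof (of Theorem 2):* If $\varepsilon$ is blocked then every string is blocked, so assume that it passes.

Consider a round with a blocked string $w$. Let $i(j)$ be the least $i\ge1$ such that $w[i..j]$ passes, so that $i(0)=1$. Closure under substrings makes $i(j)$ nondecreasing, and the inner loop computes it. The string $w[i..j]$ is a core exactly when it is blocked while $w[i+1..j]$ and $w[i..j-1]$ pass. This says that $i=i(j)-1\ge i(j-1)$. So the round adds exactly the cores of $w$. Each query of the inner loop advances $i$ or $j$, so the round makes at most $2\ell+1$ queries.

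A blocked string is never selected twice, so the algorithm terminates. A bypass contains no core, so a bypass of length at most $\ell$ always remains a candidate. This proves correctness. Each selection is a shortest-string computation in the intersection of $G$ with the complement of the DFA of Fact 4, which takes polynomial time.

Let $w_1,\dots,w_r$ be the blocked strings selected. The algorithm makes at most $(2\ell+1)r+2$ queries. We claim that
$$\text{for }s\ne t,\text{ every common substring of }w_s\text{ and }w_t\text{ passes }F.\tag{1}$$
Otherwise the two strings would share a core. That core would enter $B$ in the earlier round and exclude the later string.

(a) Let $P$ be the pass set of $F$, and let $F_s$ have pass set $P\cup\mathrm{Sub}(w_s)$. This is a substring filter that is not $\ell$-safe. By Lemma 2 it needs at most $n+\ell^2+1$ states. By (1), each string distinguishes $F$ from at most one $F_s$. Lemma 1, applied to the attack strings of length at most $\ell$, gives $r\le3q$.

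(b) Assume $r\ge1$ and put $m=|w_r|$. Since shortest candidates are selected, all $w_s$ have length at most $m$, and $F$ has no bypass shorter than $m$. Thus
$$P^-=\{u\in P:|u|<m\}$$
is the pass set of a safe substring filter with at most $n\ell+1$ states. A common substring of two distinct $w_s$ is shorter than $m$, so by (1) it lies in $P^-$. Apply Lemma 1 to $P^-$ and the pass sets $P^-\cup\mathrm{Sub}(w_s)$. Every auditor for $n\ell+\ell^2+2$ states, even a randomized one, needs $r/3$ queries. ■

*Proof (of Corollary 1):* Let the polynomial $p(n)$ bound the time of the given algorithm. It can write down a bypass, so every unsafe substring filter with at most $n$ states has one of length at most $\ell=p(n)$. With this $\ell$, Algorithm 1 is correct. The proof of Theorem 2(b) gives $r\le3p(n\ell+\ell^2+2)$. ■

*Proof (of Proposition 1):* Use letters $s_1,\dots,s_k,y_1,\dots,y_k$ and attack strings $w_j=s_1y_js_2y_j\cdots s_ky_j$. Let $H$ pass exactly $\varepsilon,s_1,\dots,s_k$. Let $F_i$ pass the same strings except $s_i$, and let $H_j$ pass exactly $\mathrm{Sub}(w_j)$. The auditor tailored to $F_i$ queries $s_i$ and reports safety if it is blocked. Otherwise it queries all attack strings.

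Now take any auditor that makes at most $q$ expected queries on every $F_i$. Choose $i$ and $j$ uniformly, use the same coins in all runs, and put $m=\lfloor k/12\rfloor$. A string distinguishes $H$ from at most one $F_i$ and from at most one $H_j$. So, except with probability $2m/k$, the first $m$ queries of the run on $H$ get the same answers from all three filters. Except with probability $q/m$, the run on $F_i$ stops within $m$ queries. If both events occur, the verdicts on $F_i$ and $H_j$ coincide. These verdicts must differ with probability at least $1/3$. Hence $2m/k+q/m\ge1/3$, and $q\ge m/6$. ■

*Proof (of Proposition 2):* Let $X$ be the set of strings containing no attack string, and let $M$ be the set of minimal attack strings. Both are regular. The set $X$ is the pass set of a safe substring filter. For $w\in M$, the set $X\cup\{w\}$ is closed under substrings and needs $|w|+O(1)$ states by Lemma 2. Lemma 1 gives the lower bound.

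An unsafe substring filter passes some member of $M$. By the product construction it passes one of length $O(n)$, so it suffices to query these. ■

*Proof (of Theorem 3):* Consider a nondeterministic machine with $h$ counters, initially zero. An instruction leads from one control state to another, may test counters for being zero or nonzero, and adds a fixed value in $\{-1,0,1\}$ to each counter. We allow at most one instruction for each ordered pair of control states. The first counter is a clock that every instruction increments. Let $R(t)$ be the number of runs, not necessarily maximal, that start in the initial configuration $C_0$ and have at most $t$ steps.

Encode a configuration as $s\,a_1^{x_1}\cdots a_h^{x_h}$, where $s$ is the control state, and let $\mathit{Conf}$ be the regular set of encodings. Define
$$L_1=\{\#C\#C'\#:\ C,C'\in\mathit{Conf},\ C'\text{ is not a successor of }C\},$$
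$$L_2={\triangleright}\,\#C_0\#(\mathit{Conf}\,\#)^*\,{\triangleleft}.$$
A pair lies in $L_1$ when there is no instruction between its control states, or a test fails, or some single counter is updated wrongly. Each of these conditions is context free. So we can construct a grammar $G$ for $L_1\cup L_2$. We claim that for some $c>0$ and all large $n$,
$$\tfrac13R\big(\lfloor cn^{1/(2h+1)}\rfloor\big)\le Q_G^{\rm sub}(n)\le R(n)+O(n^{2h}).\tag{2}$$

*Upper bound.* The language $L_1$ has loop dimension at most $2h$, so Theorem 1 audits it with $O(n^{2h})$ queries. Suppose all of $L_1$ is blocked. Then a passing string of $L_2$ encodes a run $C_0,\dots,C_t$. If $t\ge n$, the filter is in the same state after $C_i\#$ and after $C_j\#$ for some $i<j$. Repeating the segment between these points gives a passing string that contains $\#C_j\#C_{i+1}\#$. The clock shows that this substring is in $L_1$, a contradiction. So it suffices to query the encodings of runs with fewer than $n$ steps.

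*Lower bound.* Let $P_t$ consist of the strings with no substring in $L_1\cup L_2\cup\{a_1^{t+1},\dots,a_h^{t+1}\}$. It is the pass set of a safe substring filter. Only the members of $L_1$ with all counters at most $t$ matter in this definition, and their total length is $O(t^{2h+1})$. Since $L_2$ is a fixed regular language, Fact 4 gives a filter for $P_t$ with $O(t^{2h+1})$ states.

Let $w\in L_2$ encode a run of at most $t$ steps. Then $|w|=O(t^2)$, and all proper substrings of $w$ lie in $P_t$. So $P_t\cup\{w\}$ is the pass set of an unsafe substring filter with $O(t^{2h+1})$ states. Lemma 1 completes the proof of (2).

*Conclusion.* Given a deterministic two-counter machine, put it in the above form and let it make a binary choice at every step after it halts. If it never halts, then $R(t)=t+1$ and the cost is polynomial. If it halts, then $R(t)=2^{\Omega(t)}$ and the cost is $2^{n^{\Omega(1)}}$. Halting is undecidable [25].

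For the intermediate rate, take a machine whose $i$th phase makes $i$ binary choices and doubles a counter, in $\Theta(2^i)$ steps. Then $R(t)=2^{\Theta(\log^2t)}$, and (2) gives $n^{\Theta(\log n)}$. ■

### D. Proof of Theorem 4

For $u,v\in\{0,1\}^*$ write $\langle u,v\rangle=u^R\#v$, so that both $u$ and $v$ are read outwards from $\#$. The attack strings are the $\langle sa,sb\rangle$ with letters $a\ne b$, and we call $|s|$ the *depth*. The substrings of $\langle u,v\rangle$ that contain $\#$ are obtained by taking prefixes of $u$ and $v$. Therefore:

$(*)$ If $\langle u,v\rangle$ passes and $u,v$ differ at a position $k\le\min(|u|,|v|)$, then there is a bypass of depth less than $k$.

**Step 1: a shallowest bypass has depth less than $2n$.** Let $\langle sa,sb\rangle$ be such a bypass, and suppose $m=|s|\ge2n$. The filter repeats a state while reading the last $n$ letters before $\#$. So there are $i\ge0$ and $p\ge1$ with $i+p\le n$ such that deleting positions $i+1,\dots,i+p$ from $sa$ gives a string $u$ for which $\langle u,sb\rangle$ passes. As $|u|\le m$, minimality and $(*)$ imply that $u$ is a prefix of $s$. That is,
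$$(sa)_{k+p}=s_k\qquad(i<k\le m+1-p).$$
The first $n$ letters after $\#$ similarly give $i'\ge0$ and $p'\ge1$ with $i'+p'\le n$ and
$$(sb)_{k+p'}=s_k\qquad(i'<k\le m+1-p').$$
Put $k=m+1-p-p'$. Since $m\ge2n$, this index exceeds both $i$ and $i'$. The two relations give
$$a=s_{k+p'}=s_k=s_{k+p}=b,$$
a contradiction.

**Step 2: the auditor.** Start with $S_0=\{\varepsilon\}$. At level $k=0,\dots,2n-1$, query the four strings $\langle sa,sb\rangle$ for each $s\in S_k$. If one with $a\ne b$ passes, return it. Otherwise put
$$S_{k+1}=\{sa:\ s\in S_k,\ \langle sa,sa\rangle\text{ passes}\}.$$
By closure under substrings, $S_k$ contains every $s$ of length $k$ for which $\langle s,s\rangle$ passes. So level $k$ finds a bypass if there is one of depth $k$. By Step 1 the auditor may report safety after the last level.

If level $k$ is reached, there is no bypass of depth less than $k$. For distinct $s,t\in S_k$, the strings $s^R$ and $t^R$ then lead to different states. Otherwise $\langle s,t\rangle$ would pass, contradicting $(*)$. Hence $|S_k|\le n$, and there are at most $8n^2$ queries, each of length at most $4n+1$.

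**Step 3: auditors need $\Omega(n^2)$ queries.** Let $K=2^h$ with $h\ge1$. A *branch* is an infinite string $c0^\omega$ with $c\in\{0,1\}^h$. Define
$$P=\{0,1\}^*\ \cup\ \#\{0,1\}^*\ \cup\ \{\langle u,v\rangle:\ u,v\text{ are prefixes of a common branch}\}.$$
For $c\in\{0,1\}^h$ and $0\le j<K$, define
$$P_{c,j}=P\cup\{\langle u,c0^j1\rangle:\ u\text{ is a nonempty prefix of }c0^\omega\}.$$
All these sets are closed under substrings. The set $P$ contains no attack string, while $P_{c,j}$ contains $\langle c0^j0,c0^j1\rangle$. The $K^2$ sets $P_{c,j}\setminus P$ are disjoint, since the part after $\#$ determines $(c,j)$. By Lemma 1 it remains to show that $O(K)$ states suffice for each set.

Before $\#$, the automaton remembers the last $h$ letters, or all letters if there are fewer. If a $1$ leaves this window, it enters a state from which exactly $\{0,1\}^*$ passes. This takes $O(K)$ states.

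Suppose it reads $\#$ while the window, read outwards, holds $c'$. If $c'=\varepsilon$, the passing continuations are $\{0,1\}^*$. Otherwise they are the prefixes of $c'\{0,1\}^{h-|c'|}0^\omega$. For $P_{c,j}$ there is also the extra string $c0^j1$, provided $c'$ is a prefix of $c$. We count the nonempty residuals of these languages for $c'\neq\varepsilon$.

- If the letters read after $\#$ are not following an extra string, the residual is the set of prefixes of $c''\{0,1\}^e0^\omega$ for some $c''$ and $e$ with $|c''|+e\le h$. There are at most $4K$ such sets.
- If they are following the extra string, the residual is determined by $|c'|$ and the number of letters read. After $h$ letters it no longer depends on $c'$. There are at most $h^2+j+2$ such sets.

The total is $O(K)$, as required.

**Step 4: fuzzers.** By Step 1 it suffices to query the $2^{O(n)}$ attack strings of depth less than $2n$. Conversely, for each attack string $w$ of depth $m$, the set $\mathrm{Sub}(w)$ is the pass set of a substring filter with $O(m+1)$ states, by Fact 4. Its only bypass is $w$. There are $2^{m+1}$ choices of $w$. Lemma 1, with $F_0$ blocking everything and $m$ a small multiple of $n$, gives $2^{\Omega(n)}$. ■

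### E. Proof of Theorem 5

**(a)** There are $n^{O(n)}$ filters with at most $n$ states, and it suffices to query one bypass of each unsafe one. The language $\{a^ib^i:i\ge1\}^*$ is unbounded, so $Q_G(n)=2^{\Theta(n)}$ by Theorem 1.

For the lower bound, let $\sigma$ be a permutation of $\{1,\dots,k\}$. Define a filter with states $\alpha_0,\dots,\alpha_k,\beta_1,\dots,\beta_k$ and a sink. The initial state is $\alpha_{\sigma(1)}$, and only $\beta_{\sigma(k)}$ passes. The transitions are
$$\alpha_j\xrightarrow{a}\alpha_{j-1}\ \ (j\ge1),\qquad \alpha_0\xrightarrow{b}\beta_1,$$
$$\beta_j\xrightarrow{b}\beta_{j+1}\ \ (j<k),\qquad\beta_{\sigma(t)}\xrightarrow{a}\alpha_{\sigma(t+1)-1}\ \ (t<k),$$
and all others lead to the sink.

In a bypass, the filter forces the first block of $a$'s to have length $\sigma(1)$. The grammar forces the next block of $b$'s to have the same length. The filter then forces $\sigma(2)$ letters $a$, and so on. The only bypass is therefore
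$$a^{\sigma(1)}b^{\sigma(1)}\cdots a^{\sigma(k)}b^{\sigma(k)}.$$
Lemma 1, with $F_0$ blocking everything, gives $Z_G(2k+2)\ge k!/3$.

**(b)** Put $N=n!$, and define
$$e_0=\varepsilon,\qquad e_{i+1}=(e_i\,a\,e_i\,b\,e_i)^N,\qquad e=e_n.$$
For $w=w_1\cdots w_m\in\{a,b\}^*$ let $\varphi(w)=e\,w_1e\,w_2e\cdots w_me$. The grammar $G_n$ generates $\varphi(\{a,b\}^{n-1})$. Repeated squaring gives it size $O(n\log N)=O(n^2\log n)$.

*Effect of the padding.* Fix a filter with at most $n$ states, and view strings as maps on its states, composed from left to right. Let $K_i$ be the image of $e_i$. The $N$th power of any map on at most $n$ points is idempotent, so $e_i$ fixes $K_i$ pointwise. Since $e_{i+1}$ ends with $e_i$, we have $K_{i+1}\subseteq K_i$. Hence $K_{i+1}=K_i$ for some $i<n$.

For this $i$, both $ae_i$ and $be_i$ map $K_i$ into itself. The $N$th power of their composition agrees on $K_i$ with $e_{i+1}$, which is the identity there. So both maps permute $K_i$. Moreover $e_{i+1}=e_ie_{i+1}=e_i$ as maps, so the sequence of maps is constant from $i$ on. Thus $e$ maps all states into $K_i$, and $ae$ and $be$ permute $K_i$.

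It follows that the verdict on $\varphi(w)$, as a function of $w$, is computed by a *permutation automaton* with at most $n$ states, that is, a DFA in which both letters act bijectively.

*Upper bound.* Let $\Gamma$ be the finite group generated by $a$ and $b$ acting on the disjoint union of all permutation automata with at most $n$ states. Every element of $\Gamma$ is represented by a string.

Take two inequivalent such automata. A uniform element of $\Gamma$ sends their pair of initial states to a uniform member of its orbit. The orbit has at most $n^2$ members and contains a pair with different verdicts. So the element distinguishes the automata with probability at least $1/n^2$. There are $2^{O(n\log n)}$ pairs of automata, and by the union bound some set $T$ of $O(n^3\log n)$ strings distinguishes all inequivalent pairs. The answers on $\varphi(T)$ then determine the filter on all of $\varphi(\{a,b\}^*)$, which contains $\mathcal L(G_n)$.

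*Lower bound.* For $w\in\{a,b\}^{n-1}$, define a filter on the states $0,\dots,n-1$. It starts at $0$, and only $n-1$ passes. For each maximal block $w[i+1..j]$ of a letter $c$, let $c$ act as the cycle
$$i\to i+1\to\cdots\to j\to i.$$
These cycles are disjoint for a given $c$, and $c$ fixes all other states. Both letters act as permutations, so $e$ acts as the identity.

A transition from state $i$ leads to a larger state only on the letter $w_{i+1}$, and then it leads to $i+1$. So $w$ is the only string of length $n-1$ that passes, and $\varphi(w)$ is the only bypass. Lemma 1, with $F_0$ blocking everything, gives $Z_{G_n}(n)\ge2^{n-1}/3$. ■
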